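# Multi-Mode Element-Based Tensor Completion Below the Coupon-Collector Bound

Claude

*Autonomous unpublished manuscript*

***Abstract*—The multi-mode element-based tensor nuclear norm (METNN) averages the nuclear norms of transformed slices over the $d$ cyclically adjacent mode pairs of a tensor. Its published recovery guarantee requires of order $D\log N$ random entries, where $N$ is the number of entries and $D$ is a parameter count weighted by the incoherence. We prove that, for $d\ge3$ and fixed real orthogonal transforms, the same convex model recovers the tensor from $C\kappa D(\log(2\nu)+\sqrt\eta\log N)$ entries. Here $\kappa$ measures the flatness of the transforms, $\nu$ the spikiness of the sign tensors, and $\eta\le1$ the overlap between modes. We assume $\nu\le n^{-\varepsilon}\min\{n,D/n\}$, where $n$ is the largest dimension, and $C$ depends on $d$ and $\varepsilon$. For odd $d$, the overlap is at most the largest leverage score of a slice. The logarithm then disappears when $\kappa$ and $\nu$ are bounded and these scores are at most $\log^{-2}N$. For even $d$, we give a tensor with the same properties that still needs the logarithm. We also show that the order $D$ is necessary for well-conditioned incoherent cubic tensors, and that $\log\nu$ cannot be dropped when $d=3$. Finally, Haar wavelets show that the published guarantee does not hold for every orthogonal transform.**

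***Index Terms*—High-order tensor, low-rank tensor completion, tensor singular value decomposition, exact recovery guarantee, sample complexity.**

## I. Introduction

Tensors describe multiway signals such as color videos, light fields and traffic records, whose entries are often missing. Low-rank tensor completion restores them by minimizing a surrogate of the rank. The tensor singular value decomposition (t-SVD) [2] provides one such surrogate: two modes are selected, the others are transformed, and the nuclear norms of the resulting slices are added.

To avoid a preferred pair of modes, Liu et al. [1] introduced the METNN, which averages this norm over the pairs $(1,2),(2,3),\dots,(d,1)$. Their main theorem [1, Theorem 4] asserts exact recovery of an incoherent tensor with multi-rank $R(k,i)$ when the number of samples satisfies
$$m\ge\frac{c\mu}{d}\sum_{k=1}^d\sum_{i=1}^{M_k}R(k,i)\,n_k^{(1)}\log\big(n_k^{(1)}M_k\big).\tag{1}$$
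In the notation of Section III, this is of order $D\log N$ for fixed $d$.

For a single pair of modes the logarithm is unavoidable, because one unobserved fiber can prevent recovery. This is the coupon-collector obstruction [9]. However, a fiber that one pair cannot restore may be restored by another. We quantify this effect and find that it depends on the parity of $d$.

Our contributions are the following.

1) We prove an inequality for the $d$ tangent spaces of the METNN. For odd $d$, it shows that they have little in common whenever the slices have small leverage scores.
2) Under the growth condition (6) on $\nu$, we replace $\log N$ in (1) by $\kappa(\log(2\nu)+\sqrt\eta\log N)$, with a constant depending on $d$ and $\varepsilon$. For cosine and Hadamard transforms this factor is always $O(\log N)$. It is bounded in the odd-order setting of Corollary 1. It is $O(\log\log N)$ for random Tucker tensors of any order $d\ge3$ with $\log N\le r\le n/\log^2N$.
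3) We prove lower bounds for the factor $D$, for $\log\nu$ when $d=3$, and for $\log N$ when $d$ is even. We also show that some dependence on the transforms must be added to (1).

Section II reviews earlier work and Section III fixes notation. Section IV studies the tangent spaces, Section V states the recovery guarantee, and Section VI examines its sharpness. Section VII concludes, and the appendices contain the proofs.

## II. Related Work

Earlier results fall into two groups.

- *One nuclear norm.* Exact matrix completion was established in [8], [9]. Gross [10] introduced the golfing scheme, and Chen [11] combined it with row and column norms. Following Ding and Chen [12], Hariri [13] and Yan et al. [14] recently reached the optimal order $\mu rn\log n$. Guarantees for the t-SVD appear in [3] and, for higher orders, in [5]. Song et al. [4] stated a multi-rank bound with one logarithm, of which (1) is the multi-mode counterpart. All these bounds contain the logarithm of the dimension.
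- *Sums of nuclear norms.* Multi-directional t-SVD norms were proposed in [6], [7], and completion by sums of nuclear norms of unfoldings was analyzed in [17]. For Gaussian measurements, a sum of norms is essentially no better than its best summand [15], [16]. For entry sampling, we show that the METNN can beat every summand by a factor $\log N$.

Our proof uses golfing with unequal batches [10] and a row-norm recursion in the spirit of [11]. Contraction of moments across batches also appears in [14]. We use the matrix concentration theory of [18], [19], which Liu and Weng [20] applied to remove logarithms from error bounds in noisy matrix completion. The new ingredients are the cycle inequality of Section IV and a golfing stage that passes the residual to all modes at once.

## III. Notations and Preliminaries

Table I lists the notation. Mode indices are cyclic, logarithms are natural, and $d\ge3$. Real orthogonal matrices $\boldsymbol T_1,\dots,\boldsymbol T_d$ are fixed.

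**TABLE I. Notations**

| Notation | Meaning |
|---|---|
| $N$, $n$ | $n_1\cdots n_d$ and $\max_kn_k$ |
| $M_k$, $n_k^{(1)}$ | $N/(n_kn_{k+1})$ and $\max\{n_k,n_{k+1}\}$ |
| $\boldsymbol T^{(k)}$ | Kronecker product of the $\boldsymbol T_j$, $j\ne k,k+1$ |
| $e_y$ | Standard basis tensor with multi-index $y$ |
| $\lVert\cdot\rVert$, $\lVert\cdot\rVert_\infty$ | Operator norm and largest absolute entry |

Relative to mode $k$, write $y=(a,b,s)$, where $a=y_k$, $b=y_{k+1}$, and $s$ collects the other indices.

*Definition 1 (METNN [1]):* The mode-$k$ slices of $\mathcal Z$ are the matrices
$$\mathcal Z^{[k,i]}(a,b)=\sum_sT^{(k)}_{si}\mathcal Z(a,b,s),\qquad i\in[M_k].$$
Put $\|\mathcal Z\|_{(k)}=\sum_i\|\mathcal Z^{[k,i]}\|_*$ and $\|\mathcal Z\|_{\rm METNN}=\frac1d\sum_k\|\mathcal Z\|_{(k)}$.

In [1], modes $k$ and $k+1$ are transformed as well, which does not change singular values. Passing to slices is an isometry for the Frobenius norm, and the dual of $\|\cdot\|_{(k)}$ is $\max_i\|\mathcal Z^{[k,i]}\|$.

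Fix a target $\mathcal X\ne0$. Let $\mathcal X^{[k,i]}=\boldsymbol U_{ki}\boldsymbol\Sigma_{ki}\boldsymbol V_{ki}^\top$ be compact SVDs of ranks $R(k,i)$, and put $S_k=\sum_iR(k,i)$.

*Definition 2 (Sign tensors and projections):* The sign tensor $\mathcal E_k$ has mode-$k$ slices $\boldsymbol U_{ki}\boldsymbol V_{ki}^\top$. The operator $A_k$ multiplies the $i$th mode-$k$ slice on the left by $\boldsymbol U_{ki}\boldsymbol U_{ki}^\top$, and $B_k$ multiplies it on the right by $\boldsymbol V_{ki}\boldsymbol V_{ki}^\top$. These are commuting orthogonal projections. Put
$$Q_k=(I-A_k)(I-B_k),\qquad P_k=I-Q_k.$$

Thus $P_k$ projects onto the mode-$k$ tangent space. By [22], the directional derivative of $d\|\cdot\|_{\rm METNN}$ at $\mathcal X$ along $\mathcal H$ is
$$\sum_k\langle\mathcal E_k,\mathcal H\rangle+\Theta(\mathcal H),\qquad\Theta(\mathcal H):=\sum_k\|Q_k\mathcal H\|_{(k)},\tag{2}$$
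and the analogous formula holds for each summand.

*Definition 3 (Incoherence [1], [4]):* The tensor $\mathcal X$ is $\mu$-incoherent if, for all $k$ and $y$,
$$\|A_ke_y\|_F^2\le\frac{\mu S_k}{n_kM_k},\qquad\|B_ke_y\|_F^2\le\frac{\mu S_k}{n_{k+1}M_k}.\tag{3}$$

These are conditions (28)–(29) of [1] in projection form. Define
$$D=\mu\max_kn_k^{(1)}S_k,\qquad\theta=D/N.$$
Both right sides in (3) are at most $\theta$, so $\|P_ke_y\|_F^2\le2\theta$. The right side of (1) lies between $cD\log N/(2d)$ and $cD\log N$.

*Definition 4 (Flatness, spikiness and leverage):* Set
$$\kappa=\max_kM_k\|\boldsymbol T^{(k)}\|_\infty^2,\qquad\nu=\max\Big\{1,\ \frac n\theta\max_k\|\mathcal E_k\|_\infty^2\Big\}.$$
Let $\chi$ be the largest squared row norm of any $\boldsymbol U_{ki}$ or $\boldsymbol V_{ki}$.

Always $\kappa\ge1$. Hadamard transforms give $\kappa=1$, and cosine transforms give $\kappa\le2^{d-2}$. The number $\nu$ is a version of the joint incoherence of [8], but it will enter the sample size only through its logarithm.

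## IV. Overlap of the Tangent Spaces

This section shows how the $d$ tangent spaces constrain one another.

*Definition 5 (Overlap):* Let $\mathfrak F$ consist of the operators
$$A_kB_k,\qquad A_{k+1}A_k,\qquad B_kB_{k+1},\qquad k\in[d],$$
together with $B_2A_1$ and $B_3A_2$ when $d$ is even. The overlap is
$$\eta=\theta^{-1}\max_{F\in\mathfrak F}\max_y\|Fe_y\|_F^2.$$

*Lemma 1:* Always $\eta\le1$. If $d$ is odd, then $\eta\le\chi$.

*Lemma 2 (Cycle inequality):* The operator $\Gamma=\sum_kQ_k+\sum_{F\in\mathfrak F}F^\top F$ satisfies $\Gamma\succeq(6d)^{-4}I$. Moreover, $K=\sum_FF^\top F\,\Gamma^{-1}$ satisfies $I=\sum_kQ_k\Gamma^{-1}+K$. With $K(y,y')=\langle e_y,Ke_{y'}\rangle$ and $C$ depending only on $d$,
$$\begin{gathered}\|K\|\le C,\qquad\|\Gamma^{-1}e_y-e_y/d\|_F^2\le C\theta,\qquad|K(y,y')|\le C\sqrt\eta\,\theta,\\ \sum_{y'}K(y,y')^2\le C\eta\theta,\qquad\sum_yK(y,y')^2\le C\theta.\end{gathered}\tag{4}$$

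Both lemmas are proved in Appendix A.

*Remark 1:* A tensor in all the tangent spaces splits approximately into a column part and a row part for each $k$. These parts exchange roles from $k$ to $k+1$, which is inconsistent around an odd cycle. An even cycle allows the exchange, and the two extra operators in $\mathfrak F$ measure it.

## V. Exact Recovery Guarantee

### A. Completion Model

Each entry belongs to $\Omega$ independently with probability $\rho$, and $m=\rho N$ is the expected number of samples. We study model (26) of [1] without modification:
$$\min_{\mathcal Z}\|\mathcal Z\|_{\rm METNN}\quad\text{s.t.}\quad\mathcal Z_\Omega=\mathcal X_\Omega.\tag{5}$$

### B. Main Theorem

*Theorem 1:* For $d\ge3$ and $0<\varepsilon\le1$ there is a constant $C_0=C_0(d,\varepsilon)$ with the following property. Suppose that $\mathcal X$ is $\mu$-incoherent and
$$\nu\le n^{-\varepsilon}\min\{n,D/n\}.\tag{6}$$
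If
$$m\ge C_0\,\kappa D\big(\log(2\nu)+\sqrt\eta\,\log N\big),\tag{7}$$
then $\mathcal X$ is the unique solution of (5) with probability at least $1-N^{-10}$.

The proof is given in Appendix B.

*Remark 2:* Since $\eta\le1$ and $\nu\le n$, the bracket in (7) is at most $3\log N$. For cubic tensors with $D\ge n^2$, condition (6) reads $\nu\le n^{1-\varepsilon}$. Beyond that range $\log\nu$ is comparable to $\log N$ for fixed $\varepsilon<1$, so (7) would not improve on (1). We make no claim when (6) fails.

### C. Consequences

*Corollary 1 (Odd order):* Let $d$ be odd and let $\mathcal X$ be $\mu$-incoherent. Suppose that $\kappa,\nu\le c_0$, $\chi\le\log^{-2}N$ and $D\ge n^{3/2}$. Then the conclusion of Theorem 1 holds for
$$m\ge C(d,c_0)\,\mu\max_k\sum_{i=1}^{M_k}R(k,i)\,n_k^{(1)}.$$

*Corollary 2 (Random tensors of any order):* Let all $n_k=n$, let $\|\boldsymbol T_k\|_\infty^2\le2/n$, and let $\log N\le r\le n/\log^2N$. Take $\mathcal X=\mathcal G\times_1\boldsymbol U_1\cdots\times_d\boldsymbol U_d$, where the $r\times\dots\times r$ core is standard Gaussian, the $\boldsymbol U_k$ are uniformly distributed $n\times r$ orthonormal frames, and all are independent. If
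$$m\ge C(d)\,rn^{d-1}\log\log N,$$
then $\mathcal X$ is the unique solution of (5) with probability at least $1-2N^{-10}$.

The proofs are in Appendix C. For the tensors of Corollary 2, (1) requires of order $rn^{d-1}\log N$ samples. This comparison concerns model (5), not methods designed for low Tucker rank.

## VI. Sharpness of the Guarantee

We now test (7) on explicit tensors. A model *succeeds* if $\mathcal X$ is among its minimizers.

*Theorem 2:* Let all $n_k=n$. In parts 2–5, $n\ge\log N$ is a power of $4$. In parts 2–4, the transforms are Hadamard matrices, and "fails" means that the probability of success is at most $e^{-\sqrt n/8}$.

1) *(The factor $D$.)* Suppose that, for each $k$, the nonzero singular values of all mode-$k$ slices lie within a factor $\gamma$ of one another. For any orthogonal transforms, (5) succeeds with probability at most $d^2\gamma^2\mu m/D$.
2) *(The factor $\log\nu$.)* Let $d=3$ and let $\nu_0\in[256,\sqrt n]$ be a power of $4$. There is a tensor with $\mu=2$, $D=2n^2$, $\eta\le2/n$ and $\nu\le\nu_0$ for which (5) fails whenever $m\le\frac18D\log\nu_0$.
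3) *(Even order.)* For even $d\ge4$ there is a tensor with $\mu=\nu=1$, $\chi=1/n$ and $D=n^{d-1}$ for which (5) fails whenever $m\le\frac14D\log N$.
4) *(The sum beats its summands.)* For every $d\ge3$ there is a tensor with $D=n^{d-1}$ for which (7) reduces to $m\ge C(d)D$ and (6) holds. Minimizing any single $\|\cdot\|_{(k)}$ fails on it whenever $m\le\frac14D\log N$.
5) *(The transforms.)* For Haar wavelet transforms, the constant tensor is $1$-incoherent with all $S_k=1$. Yet (5) succeeds with probability at most $3^{d-2}m/n^{d/2}$.

The proof is given in Appendix D.

*Remark 3:* Part 1 matches Corollary 1 for cubic tensors with bounded $\mu$ and $\gamma$. Parts 2 and 3 match (7) up to constants. In particular, Corollary 1 is false for even $d$.

*Remark 4:* In part 5, (1) asks for only $O(n\log N)$ samples, and the probability of success then tends to zero. Hence [1, Theorem 4] does not hold for all orthogonal transforms. The same tensor with $\mu=n^{1/4}$ satisfies (6) with $\varepsilon=1/4$, so $\kappa$ cannot simply be deleted from (7).

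## VII. Conclusion

Combining mode pairs lowers the order of the sample size in METNN completion. Under (6) and for bounded $\kappa$, the factor $\log N$ is replaced by $\log(2\nu)+\sqrt\eta\log N$. Small slice leverage forces small overlap for odd orders, but not for even ones. We have not determined the best dependence on $\kappa$ and $\eta$, or whether $\log\nu$ is needed for odd $d\ge5$. Learned and semi-orthogonal transforms are not covered.

## Appendix A: Proofs of Lemmas 1 and 2

*Proof of Lemma 1:* Each $F$ is a product of two projections, and the first one applied maps $e_y$ to a tensor of squared norm at most $\theta$. Hence $\eta\le1$.

If $\mathcal Z$ is supported on a hyperplane $\{y_k=a\}$, its mode-$k$ slices are supported on row $a$. Therefore $\|A_k\mathcal Z\|_F^2\le\chi\|\mathcal Z\|_F^2$. The same holds for $B_k$ and hyperplanes $\{y_{k+1}=b\}$.

Now $A_ke_y$ is supported on a hyperplane of mode $k+1$, and $B_ke_y$ on one of mode $k$. So $A_kB_ke_y$, $A_{k+1}A_ke_y$ and $B_kB_{k+1}e_y$ have squared norms at most $\chi\theta$. For odd $d$ these exhaust $\mathfrak F$. ∎

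*Proof of Lemma 2:* Let $\|\mathcal H\|_F=1$, and let $\delta\le1$ be the largest of the numbers $\|Q_k\mathcal H\|_F$ and $\|F\mathcal H\|_F$. It suffices to show that $\delta\ge(6d)^{-2}$.

Put $a_k=A_k\mathcal H$ and $b_k=B_k\mathcal H$. Since $\mathcal H-a_k-b_k=Q_k\mathcal H-A_kB_k\mathcal H$,
$$\|\mathcal H-a_k-b_k\|_F\le2\delta.$$
Each of $\langle a_k,b_k\rangle$, $\langle a_k,a_{k+1}\rangle$ and $\langle b_k,b_{k+1}\rangle$ equals $\langle\mathcal H,F\mathcal H\rangle$ for some $F$, so it has modulus at most $\delta$.

Let $x=b_k-a_{k+1}$ and $x'=b_{k+1}-a_k$. Then $\|x-x'\|_F\le4\delta$ and $|\langle x,x'\rangle|\le4\delta$. Both tensors have norm at most $2$, so $\|x\|_F^2,\|x'\|_F^2\le12\delta$. Consequently,
$$\|a_k+a_{k+1}-\mathcal H\|_F\le2\delta+\sqrt{12\delta}\le6\sqrt\delta.$$

If $d$ is odd, then
$$2a_1-\mathcal H=\sum_{k=1}^d(-1)^{k-1}(a_k+a_{k+1}-\mathcal H).$$
The left side has norm one because $2A_1-I$ is a reflection. Thus $1\le6d\sqrt\delta$.

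If $d$ is even, then also $|\langle a_k,b_{k+1}\rangle|\le\delta$ for $k=1,2$. For these $k$ we get $\|a_k\|_F^2\le\|x'\|_F^2+2\delta\le14\delta$. Thus $1\le\|a_1\|_F+\|a_2\|_F+6\sqrt\delta\le14\sqrt\delta$. This proves the bound on $\Gamma$.

The identity for $K$ is $\Gamma\Gamma^{-1}=I$, and $\|K\|\le C$ follows. Next,
$$(\Gamma-dI)e_y=-\sum_kP_ke_y+\sum_FF^\top Fe_y$$
has norm at most $C\sqrt\theta$. Applying $\Gamma^{-1}/d$ gives the second bound in (4), and hence $\|F\Gamma^{-1}e_y\|_F\le C\sqrt\theta$. The last three bounds follow from
$$K(y,y')=\sum_F\langle Fe_y,F\Gamma^{-1}e_{y'}\rangle,\quad K^\top e_y=\Gamma^{-1}\sum_FF^\top Fe_y,\quad Ke_{y'}=\sum_FF^\top F\Gamma^{-1}e_{y'}.\qquad∎$$

## Appendix B: Proof of Theorem 1

Put
$$L=\log N,\qquad g=n^{\varepsilon/10},\qquad\vartheta=\kappa\theta,\qquad h=\min\{n,D/n\}.$$
Constants $C$ depend only on $d$ and $\varepsilon$. They do not depend on the large constant $\lambda=\lambda(d,\varepsilon)$ used below.

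We may assume that $N$ is large, since otherwise a large $C_0$ makes (7) impossible. As $L\le d\log n$, we then have $CL^6\le g$ for each constant that occurs. We also replace $\eta$ by $\max\{\eta,L^{-2}\}$. This preserves (4) and changes (7) by a bounded factor.

Using (6) and $\theta M_l=D/(n_ln_{l+1})\ge h/n$, we record
$$\nu/h\le g^{-10},\qquad\|\mathcal E_k\|_\infty^2\le\nu\theta/n\le1,\qquad\kappa/M_l\le\vartheta n/h.\tag{8}$$

### A. Two Probabilistic Inequalities

Rosenthal's inequality [21] states that independent centered variables satisfy, for $q\ge2$,
$$\mathbb E\Big|\sum X_j\Big|^q\le C_q\Big[\Big(\sum\mathbb EX_j^2\Big)^{q/2}+\sum\mathbb E|X_j|^q\Big].$$

For matrices, let $Y$ be a sum of independent centered random matrices, each of norm at most $w$. Put
$$\sigma^2=\max\{\|\mathbb EYY^\top\|,\|\mathbb EY^\top Y\|\},\qquad v^2=\sup_{\|J\|_F=1}\mathbb E\langle Y,J\rangle^2.$$
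If $Y$ is symmetric of size $j\ge2$, the sharp concentration theorem of [19, Section 2.3.2] gives, with probability at least $1-2je^{-\tau}$,
$$\|Y\|\le2\sigma+C\big(v^{1/2}\sigma^{1/2}\log^{3/4}j+v\tau^{1/2}+w^{1/3}\sigma^{2/3}\tau^{2/3}+w\tau\big).$$
Here we inserted the bounds $\|Y_{\rm free}\|\le2\sigma$ and $\sigma_*\le v$ recorded there. Symmetric dilation, the choice $\tau=33L$ and Young's inequality yield the form we need. If both dimensions of $Y$ are at most $N^2$, then with probability at least $1-N^{-30}$,
$$\|Y\|\le C\sigma+CL^2(v+w).\tag{9}$$

### B. The Two-Stage Golfing Scheme

Let $t_1=\lceil\log_4\nu\rceil$ and $t_2=\lceil5\log_2N\rceil$. For a given mode $k$, define
$$(K_t,\eta_t,p_t)=\begin{cases}(P_k,\ 1,\ \lambda\vartheta),&1\le t\le t_1,\\ (K,\ \eta,\ \lambda\vartheta\max\{2^{t_1-t},\sqrt\eta\}),&t_1<t\le t_2.\end{cases}$$
In both stages $\|K_t\|\le C$ and $p_t\ge\lambda\vartheta\sqrt{\eta_t}\ge\vartheta/L$. Moreover,
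$$\sum_{y'}K_t(y,y')^2\le C\eta_t\vartheta,\qquad\sum_yK_t(y,y')^2\le C\vartheta,\qquad|K_t(y,y')|\le C\sqrt{\eta_t}\,\vartheta.\tag{10}$$

By (7), $\sum_tp_t\le\rho$ once $C_0$ is large in terms of $\lambda$. We may therefore couple $\Omega$ with independent Bernoulli sets $\Omega_t\subset\Omega$ of rates $p_t$. The variables $\xi_{t,y}=1-p_t^{-1}\mathbf 1\{y\in\Omega_t\}$ are centered, and their variance and modulus are at most $1/p_t$.

Starting from a fixed $\mathcal Z_0$, define
$$\mathcal G_t(y)=\xi_{t,y}\mathcal Z_{t-1}(y),\qquad\mathcal Z_t=K_t\mathcal G_t.$$
If $\mathcal H$ vanishes on $\Omega$, then $\langle\mathcal Z_{t-1},\mathcal H\rangle=\langle\mathcal G_t,\mathcal H\rangle$. We use $I=Q_k+P_k$ in the first stage and Lemma 2 in the second, and obtain
$$\langle\mathcal Z_0,\mathcal H\rangle=\sum_{t\le t_1}\langle\mathcal G_t,Q_k\mathcal H\rangle+\sum_{t>t_1}\sum_{l=1}^d\langle\Gamma^{-1}\mathcal G_t,Q_l\mathcal H\rangle+\langle\mathcal Z_{t_2},\mathcal H\rangle.\tag{11}$$
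We use $d+N$ such sequences: $\mathcal Z_0=\mathcal E_k$ with mode $k$, and $\mathcal Z_0=e_y$ with mode $1$. Write $z=\|\mathcal Z_0\|_\infty\le1$.

### C. Entrywise Decay

Let $q=220d/\varepsilon$ and $u_t=\max_y\mathbb E|\mathcal Z_t(y)|^q$. Apply Rosenthal's inequality conditionally on the earlier batches, using $\mathbb E|\xi_{t,y}|^q\le p_t^{1-q}$. Minkowski's inequality and (10) then give
$$u_t\le C\Big[\Big(\frac{\eta_t\vartheta}{p_t}\Big)^{q/2}+\Big(\frac{\sqrt{\eta_t}\vartheta}{p_t}\Big)^{q-2}\frac{\eta_t\vartheta}{p_t}\Big]u_{t-1}\le\frac C\lambda u_{t-1}\le2^{-q}u_{t-1}$$
for large $\lambda$. Since $g^q\ge N^{22}$, Markov's inequality and a union bound show that, with probability at least $1-N^{-20}$,
$$\|\mathcal Z_t\|_\infty\le g\,2^{-t}z\qquad(0\le t\le t_2).\tag{12}$$
From now on we work on the event that (12) holds for all $d+N$ sequences. Each application of (9) is conditional on the earlier batches and is made before restricting to this event.

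### D. Decay of Weighted Energies

A *weight* $W=(W_y)_y$ is a deterministic family of positive semidefinite matrices of a common size at most $n$. Define
$$\alpha(W)=\Big\|\sum_yW_y\Big\|,\qquad\beta(W)=\max_y\operatorname{Tr}W_y,\qquad\Psi(\mathcal Z,W)=\Big\|\sum_y\mathcal Z(y)^2W_y\Big\|.$$
At step $t$, put $W'_{y'}=p_t^{-1}\sum_yK_t(y,y')^2W_y$.

*One step.* With probability at least $1-N^{-30}$,
$$\Psi(\mathcal Z_t,W)\le C\Psi(\mathcal Z_{t-1},W')+CL^6\|\mathcal Z_{t-1}\|_\infty^2\,\beta(W)/\vartheta.\tag{13}$$
To prove this, stack the matrices $\mathcal Z_t(y)W_y^{1/2}$ vertically into $Y$, so that $\|Y\|^2=\Psi(\mathcal Z_t,W)$. Then
$$Y=\sum_{y'}\xi_{t,y'}\mathcal Z_{t-1}(y')Y_{y'},$$
where $Y_{y'}$ stacks the matrices $K_t(y,y')W_y^{1/2}$. Directly, $\|\mathbb EY^\top Y\|\le\Psi(\mathcal Z_{t-1},W')$.

Write $\beta=\beta(W)$. For a block vector $x=(x_y)$ and a block matrix $J=(J_y)$, the bound $\|K_t\|\le C$ gives
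$$\sum_{y'}\|Y_{y'}^\top x\|^2\le C\sum_y\|W_y^{1/2}x_y\|^2\le C\beta\|x\|^2,$$
$$\sum_{y'}\langle Y_{y'},J\rangle^2\le C\sum_y\langle W_y^{1/2},J_y\rangle^2\le C\beta\|J\|_F^2.$$
Also $\|Y_{y'}\|_F^2\le C\vartheta\beta$ by (10). Since $p_t\ge\vartheta/L$, each of $\|\mathbb EYY^\top\|$, $v^2$ and $w^2$ is at most $CL^2\|\mathcal Z_{t-1}\|_\infty^2\beta/\vartheta$. Now (9) gives (13).

*General weights.* Put $|W|=\alpha+g^3\sqrt{\alpha\beta/\vartheta}$, where $\alpha=\alpha(W)$. We claim that
$$\Psi(\mathcal Z_t,W)\le4^{-t}z^2|W|\tag{14}$$
provided at most $t$ specified instances of (13) hold. The case $t=0$ is clear. By (10),
$$\alpha(W')\le C\eta_t\vartheta\,\alpha/p_t,\qquad\beta(W')\le C\vartheta\beta/p_t,$$
and therefore $|W'|\le(C/\lambda)|W|$.

If $\beta/\vartheta>\alpha$, then (12) alone gives $\Psi(\mathcal Z_t,W)\le g^24^{-t}z^2\alpha$, which implies (14). Otherwise $\beta/\vartheta\le\sqrt{\alpha\beta/\vartheta}\le g^{-3}|W|$. Then (12), (13) and induction give
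$$\Psi(\mathcal Z_t,W)\le4^{-t}z^2|W|\,(C/\lambda+CL^6/g).$$
The last factor is at most one for large $\lambda$ and $N$. This proves the claim.

*Hyperplane weights.* Let $\mathcal Z_0=\mathcal E_k$. Let $\psi_t$ be the maximum of $M_k^{-1}\sum\mathcal Z_t(y)^2$, where the sum runs over one hyperplane $\{y_k=a\}$ or $\{y_{k+1}=b\}$. We claim that
$$\psi_t\le4^{-t}\theta\qquad(0\le t\le t_1).\tag{15}$$
We treat the hyperplanes $\{y_k=a\}$, since the others are symmetric. Summing the first inequality of (3) over $s$ gives
$$\sum_{y_k=a}\mathcal E_k(y)^2=\sum_i\|\boldsymbol U_{ki}^\top e_a\|^2\le M_k\theta.\tag{16}$$
This proves (15) for $t=0$.

Let $\Pi_a$ denote restriction to $\{y_k=a\}$. It commutes with $B_k$, and $P_k=B_k+(I-B_k)A_k$. Thus, for $y'$ with $y'_k=a'$,
$$\|\Pi_aP_ke_{y'}\|_F^2\le\theta\,\mathbf 1\{a'=a\}+\frac\kappa{M_k}\sum_i(\boldsymbol U_{ki}\boldsymbol U_{ki}^\top)_{aa'}^2.$$
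The right side depends on $y'$ only through $a'$. By (16), its sum over $a'$ is at most $2\vartheta$.

For the scalar weight $W_y=M_k^{-1}\mathbf 1\{y_k=a\}$ it follows that $\Psi(\mathcal Z_{t-1},W')\le2\psi_{t-1}/\lambda$. Since $\beta(W)=1/M_k$, the bounds (8), (12) and (13) give
$$\psi_t\le(C/\lambda)\psi_{t-1}+CL^6g^{-8}4^{-t}\theta.$$
Induction proves (15).

### E. Spectral Norms

Still let $\mathcal Z_0=\mathcal E_k$. The slices occurring in (11) have the form
$$Y=\sum_y\xi_{t,y}\mathcal Z_{t-1}(y)J_y,$$
where $J_y=e_y^{[k,i]}$ for $t\le t_1$ and $J_y=(\Gamma^{-1}e_y)^{[l,i]}$ for $t>t_1$. In both cases, (4), (8) and $\|\Gamma^{-1}\|\le C$ give
$$\sum_y\langle J_y,J\rangle^2\le C\|J\|_F^2\ \text{ for all }J,\qquad\|J_y\|_F^2\le C\vartheta n/h.\tag{17}$$
By (8), (12) and $p_t\ge\vartheta/L$, we obtain $v^2,w^2\le CL^2g^24^{-t}\nu/h$. Hence
$$L^2(v+w)\le2^{-t}/g.$$
It remains to bound $\sigma$.

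For $t\le t_1$, the matrices $\mathbb EYY^\top$ and $\mathbb EY^\top Y$ are diagonal, and (15) gives
$$\sigma^2\le\kappa\psi_{t-1}/p_t\le4^{1-t}/\lambda.$$

For $t>t_1$, use the weights $W_y=J_yJ_y^\top$ and $W_y=J_y^\top J_y$. By (17), both have $\alpha\le Cn$ and $\beta\le C\vartheta n/h$. As $h\ge g^{10}$, both have $|W|\le Cn$. From (14) and $4^{t_1}\ge\nu$,
$$\sigma^2\le C4^{-t}\nu\theta/p_t\le C\,2^{t_1-t}/\lambda.$$

These bounds are summable in $t$. By (9) and duality, the two sums in (11) together have modulus at most
$$(C/\sqrt\lambda+C/g)\,\Theta(\mathcal H).\tag{18}$$
We have applied (9) at most $N^2$ times. The total failure probability is at most $(d+N)N^{-20}+N^{-28}\le N^{-10}$. The good event does not depend on $\mathcal H$.

### F. Uniqueness

Let $\mathcal H$ vanish on $\Omega$. For every sequence, (12) and $p_t\ge1/(NL)$ give
$$\sum_t\|\mathcal G_t\|_F\le2gLN^{3/2},\qquad\|\mathcal Z_{t_2}\|_F\le N^{-4}.$$
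Taking $\mathcal Z_0=e_y$ in (11) yields $|\mathcal H(y)|\le N^2\Theta(\mathcal H)+N^{-4}\|\mathcal H\|_F$ for every $y$. Therefore
$$\|\mathcal H\|_F\le N^3\Theta(\mathcal H).$$
In particular, $\Theta(\mathcal H)>0$ when $\mathcal H\ne0$.

Taking $\mathcal Z_0=\mathcal E_k$ and using (18), we get
$$|\langle\mathcal E_k,\mathcal H\rangle|\le\Big(\frac C{\sqrt\lambda}+\frac Cg+\frac1N\Big)\Theta(\mathcal H)\le\frac{\Theta(\mathcal H)}{2d}$$
for large $\lambda$ and $N$. The derivative (2) is thus at least $\Theta(\mathcal H)/2>0$ in every nonzero feasible direction. By convexity, $\mathcal X$ is the unique minimizer. ∎

## Appendix C: Proofs of the Corollaries

Bounded values of $n$ are handled by enlarging the constants, so assume that $n$ is large.

*Corollary 1:* Condition (6) holds with $\varepsilon=1/4$, and Lemma 1 gives $\sqrt\eta\log N\le1$. ∎

*Corollary 2:* We have $\mathcal X^{[k,i]}=\boldsymbol U_kG_i\boldsymbol U_{k+1}^\top$. Here $G_i$ is obtained by contracting the core with one row of $\boldsymbol T_j^\top\boldsymbol U_j$ for each $j\ne k,k+1$. Almost surely every $G_i$ is invertible.

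Hence $S_k=rn^{d-2}$. The operators $A_k$ and $B_k$ project modes $k$ and $k+1$ onto the ranges of $\boldsymbol U_k$ and $\boldsymbol U_{k+1}$. We can take $\mu=\chi n/r$, so that $\theta=\chi\ge r/n$. Every $F\in\mathfrak F$ projects two distinct modes, so $\eta\le\chi$.

Let $q=\lceil L\rceil$. The norm of $j$ coordinates of a uniform unit vector in $\mathbb R^n$ has $L_q$ norm at most $C\sqrt{(j+q)/n}$. By Markov's inequality, $\chi\le Cr/n$ except with probability $dN^{-11}$.

Let $O_i$ be the polar factor of $G_i$, and put $c_i=(\boldsymbol U_kO_i\boldsymbol U_{k+1}^\top)_{ab}$. Then
$$\mathcal E_k(a,b,s)=\sum_iT^{(k)}_{si}c_i.$$
The matrices $O_i$, $\boldsymbol U_k$ and $\boldsymbol U_{k+1}$ are independent. Conditioning on the first two gives $\|c_i\|_{L_q}\le C\sqrt{qr}/n$.

Multiply the rows of each $\boldsymbol T_j^\top\boldsymbol U_j$, $j\ne k,k+1$, by independent random signs. This preserves the distribution and multiplies the $c_i$ by distinct monomials of degree $d-2$ in the signs. A polynomial of degree $j$ in independent signs has $L_q$ norm at most $q^{j/2}$ times its $L_2$ norm [23, Chapter 9]. With Minkowski's inequality, this gives
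$$\|\mathcal E_k(y)\|_{L_q}\le Cq^{(d-1)/2}\sqrt r/n.$$
By Markov's inequality, $\nu\le CL^{d-1}$ except with probability $dN^{-11}$.

On these events, $D\le Crn^{d-1}$, $\sqrt\eta L\le C$ and $\kappa\le2^{d-2}$. Condition (6) holds with $\varepsilon=1/2$, so Theorem 1 applies. ∎

## Appendix D: Proof of Theorem 2

*Part 1:* The zero-filled tensor $\mathcal X_\Omega$ is feasible, and $\|\mathcal X_\Omega\|_{(k)}\le\sqrt{N/n}\,\|\mathcal X_\Omega\|_F$. Success therefore requires
$$\|\mathcal X_\Omega\|_F^2\ge n\|\mathcal X\|_{\rm METNN}^2/N.$$
The left side has mean $\rho\|\mathcal X\|_F^2$. Also $\|\mathcal X\|_{\rm METNN}\ge\max_k\sqrt{S_k}\,\|\mathcal X\|_F/(d\gamma)$. Markov's inequality gives the claim. This is an entry-sampling analogue of the bounds in [15], [16].

For parts 2–4, index each mode by binary vectors, with addition modulo two. Let $T_{xy}=n^{-1/2}(-1)^{x\cdot y}$, and let $\boldsymbol u$ be the constant unit vector. Let $\boldsymbol f=\boldsymbol f_n\in\{\pm1\}^n$ be a Kronecker power of $(1,1,1,-1)$. It satisfies $\boldsymbol{Tf}=\boldsymbol f$ and $f(0)=1$. We use $(1-\rho)^n\ge e^{-2\rho n}$ for $\rho\le1/2$.

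*Part 2:* Let $\boldsymbol\zeta=\boldsymbol 1_{\nu_0}\otimes\boldsymbol f_{n/\nu_0}$. The vector $\boldsymbol{T\zeta}$ has largest modulus $\sqrt{\nu_0}$, and its entry at index $0$ equals $\sqrt{\nu_0}$.

Take unit vectors $\boldsymbol v\propto\boldsymbol u+\tau\boldsymbol f$ and $\boldsymbol w\propto\boldsymbol u+\tau\boldsymbol{T\zeta}$. Choose $\tau>0$ so small that all their entries lie in $[(2n)^{-1/2},(2/n)^{1/2}]$. The sign vectors of $\boldsymbol{Tv}$ and $\boldsymbol{Tw}$ are $\boldsymbol f$ and $\boldsymbol\zeta$.

For $\mathcal X=\boldsymbol u\otimes\boldsymbol v\otimes\boldsymbol w$, we get $(S_1,S_2,S_3)=(n,1,n)$ and
$$\mathcal E_1=\boldsymbol u\otimes\boldsymbol v\otimes\boldsymbol{T\zeta},\qquad\mathcal E_2=\mathcal X,\qquad\mathcal E_3=\boldsymbol u\otimes\boldsymbol f\otimes\boldsymbol w.$$
Thus (3) holds with $\mu=2$, and $D=2n^2$, $\nu\le\nu_0$ and $\eta\le\chi\le2/n$.

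Let $\Lambda$ be the set of $j$ for which the fiber $(\cdot,j,0)$ is unobserved. Put $\mathcal H=-\boldsymbol u\otimes\boldsymbol 1_\Lambda\otimes e_0$. Then $Q_1\mathcal H=Q_3\mathcal H=0$, $\|Q_2\mathcal H\|_{(2)}\le\sqrt{|\Lambda|}$ and $\langle\mathcal E_2,\mathcal H\rangle\le0$. The derivative (2) is therefore at most
$$\sqrt{|\Lambda|}-(\sqrt{\nu_0}-2)\,|\Lambda|/\sqrt{2n},$$
which is negative if $|\Lambda|>8n/\nu_0$.

For $\rho\le\log\nu_0/(4n)$, the binomial variable $|\Lambda|$ has mean at least $n/\sqrt{\nu_0}\ge16n/\nu_0$. By Chernoff's bound, $|\Lambda|\le8n/\nu_0$ has probability at most $e^{-\sqrt n/8}$.

*Part 3:* Let the fully transformed tensor $\widehat{\mathcal X}(x)$ equal $\prod_{k=3}^df(x_k)$ on the set
$$x_1+x_3+\dots+x_{d-1}=0,\qquad x_2+x_4+\dots+x_d=0,$$
and zero elsewhere. Inverting the transform gives
$$\mathcal X(y)=\frac1n\prod_{k\ge3\text{ odd}}f(y_k+y_1)\prod_{k\ge4\text{ even}}f(y_k+y_2).$$
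Adjacent modes have opposite parity, so every $(k,k+1)$ slice of $\widehat{\mathcal X}$ has exactly one nonzero entry, equal to $\pm1$. Hence $\mathcal E_k=\mathcal X$, $\chi=1/n$, $\mu=\nu=1$ and $D=n^{d-1}$.

The tensor $\mathcal X$ is constant on each of the $n^{d-1}$ disjoint lines $\{y+(j,0,j,0,\dots,j,0)\}_j$. Let $\mathcal H$ be the indicator of such a line. Its transform is supported on $x_1+x_3+\dots+x_{d-1}=0$. In each slice, this is the row or column through the nonzero entry of $\widehat{\mathcal X}$.

Thus $Q_k\mathcal H=0$ and $\langle\mathcal E_k,\mathcal H\rangle=\pm1$, with a sign independent of $k$. If the line is unobserved, (2) shows that $\mathcal H$ or $-\mathcal H$ is a feasible descent direction. For $\rho\le\log N/(4n)$, the probability that every line is observed somewhere is at most
$$\exp\big(-n^{d-1}(1-\rho)^n\big)\le\exp(-n^{d/2-1})\le e^{-\sqrt n}.\tag{19}$$

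*Part 4:* Take $\mathcal X=\boldsymbol f^{\otimes d}$. Then $\mathcal E_k=\mathcal X/n$, $\mu=\nu=\kappa=1$ and $D=n^{d-1}$. As in Corollary 2, $\eta\le1/n$. Thus (6) holds with $\varepsilon=1$, and (7) reduces to $m\ge C(d)D$.

If $\mathcal H$ is the restriction of $\mathcal X$ to one mode-$k$ fiber, then $Q_k\mathcal H=0$ and $\langle\mathcal E_k,\mathcal H\rangle=1$. Minimizing $\|\cdot\|_{(k)}$ can therefore succeed only if all $n^{d-1}$ such fibers meet $\Omega$. The estimate (19) applies.

*Part 5:* Let the columns of each $\boldsymbol T_k$ form the Haar basis, and let every entry of $\mathcal X$ equal $N^{-1/2}$. For each $k$ there is exactly one nonzero slice, namely $\boldsymbol u\boldsymbol u^\top$. Hence $S_k=1$, $\|\mathcal X\|_{\rm METNN}=1$, and (3) holds with $\mu=1$.

Each row of the Haar matrix has $\ell_1$ norm
$$n^{-1/2}+\sum_{j=1}^{\log_2n}2^{-j/2}<3,$$
so $\|e_y\|_{\rm METNN}\le3^{d-2}$. The feasible tensor $\mathcal X_\Omega$ therefore has norm at most $3^{d-2}|\Omega|/\sqrt N$. Success requires this quantity to be at least one, and Markov's inequality completes the proof. ∎
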